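# CAUSAL INFERENCE WITHOUT OVERLAP BASED ON SPARSE SUFFICIENT DIMENSION REDUCTION: THE MINIMAX EXPONENT AND A 45-DEGREE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for many covariates makes ignorability more credible and overlap less so. We show that sufficient dimension reduction can take the place of overlap. Suppose that the covariates are Gaussian, and that the propensity score and the outcome regressions each depend on a few unknown indices involving $s$ of the $p$ covariates. The links are arbitrary measurable functions, so treatment may be assigned deterministically. If the angle between the propensity and outcome subspaces is at least $\theta\in(0^\circ,90^\circ)$, then the minimax risk for the population average treatment effect is

$$\{s\log(ep/s)/n\}^{\min(1/2,\ \sin^2\theta)}$$

up to a factor $n^{o(1)}$. One estimator attains this rate at every angle. Neither smoothness of the links nor knowledge of the assignment rule improves it. For smooth outcome regressions of known structural dimension, we construct root-$n$ confidence intervals without overlap when $\theta>45^\circ$, and prove that root-$n$ estimation is impossible when $\theta\le45^\circ$. These intervals allow a dense assignment rule and outcome sparsity nearly as large as $\sqrt n$.

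*MSC 2020 subject classifications:* Primary 62D20; secondary 62C20, 62G20.

*Keywords and phrases:* Average treatment effect, Canonical correlation, Dimension reduction, Minimax rate, Multiple-index model, Positivity.

## 1. Introduction

The average treatment effect (ATE) is usually identified from two assumptions, ignorability and overlap (Rosenbaum and Rubin, 1983). They pull in opposite directions. Additional covariates help with ignorability, but they make treatment easier to predict, and keeping the propensity score (PS) away from zero and one becomes a severe restriction (D'Amour et al., 2021). When the PS approaches these values, the efficiency bound of Hahn (1998) can be infinite and root-$n$ estimation can fail (Khan and Tamer, 2010). When an eligibility rule or an algorithm assigns treatment, the ATE is not nonparametrically identified at all.

Ma et al. (2019) proposed a flexible model for studies with many covariates. The covariates are Gaussian, and the PS and each outcome regression (OR) depend on their own sparse indices through unknown links. Those authors retained overlap and used the model to avoid the curse of dimensionality. Their model also contains a quantity that plays no role in their analysis, namely the angle between the PS and OR subspaces. We show that this angle determines how well the ATE can be estimated once overlap is dropped.

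There are three main approaches to point estimation under poor overlap. The first changes the target to a subpopulation (Crump et al., 2009). The second extrapolates within a rigid function class. Cai et al. (2025) characterize identification and obtain estimators for polynomial outcome models, and the preprint *Extrapolation beyond overlap* (2026) gives minimax rates for analytic classes. The third requires overlap only for a reduction of the covariates (Hansen, 2008; Angrist and Rokkanen, 2015; Luo et al., 2017). The closest work to ours is of this kind. In Gaussian single-index models, D'Amour and Franks (2021) describe linear reductions that preserve the estimand, and Clivio et al. (2026) prove that the prognostic index has the best overlap among them. Both papers assume positivity for the full covariate vector and study population quantities. They do not determine what can be learned from a sample when the directions are unknown.

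This article gives two sets of results. First, we find the minimax exponent in the two-subspace model, with no overlap, smoothness, coverage or signal strength condition (Theorems 1 and 2). Neither the PS nor the OR can be estimated uniformly consistently in this model. The proof rests on an exact extrapolation formula for the difference of two multiple-index functions. Second, for regular outcome models, we show that root-$n$ inference without overlap is possible exactly when the angle exceeds $45^\circ$ (Theorems 3 and 4). Equivalently, the variables that drive assignment must explain less than half of the variance of every outcome index.

Section 2 defines the model, and Section 3 explains the role of the angle. Section 4 constructs the estimators, and Section 5 states their properties. Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Sparse sufficient dimension reduction without overlap

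We write $|a|$ for the Euclidean norm of a vector or tensor, $\|H\|$ for the Frobenius norm of a matrix, and $\Pi_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$. The standard normal density in any dimension is $\phi$, and $\Phi$ is the univariate distribution function. A matrix or vector is *$s$-sparse* if it has at most $s$ nonzero rows.

For jointly Gaussian vectors, $\rho(U,V)$ is the largest canonical correlation. The same quantity for the residuals of $U$ and $V$ given $S$ is $\rho(U,V\mid S)$. It is zero if either residual vanishes.

Let $X\in\mathbb R^p$ be the covariates, $D\in\{0,1\}$ the treatment, and $Y_0,Y_1$ the potential outcomes. We observe $n$ independent copies of $(X,D,Y)$, where $Y=Y_D$. Put

$$\pi(x)=P(D=1\mid X=x),\qquad \tau_j(x)=E(Y_j\mid X=x),\qquad \tau=\tau(P)=E(Y_1-Y_0).$$

Fix an integer $r\ge1$, a number $\epsilon\in(0,1/2]$ and an angle $\theta\in(0^\circ,90^\circ)$. The integers $2\le s\le p$ may depend on $n$. Let $\mathcal P(\theta)$ be the set of laws satisfying the following assumptions.

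**(A1)** $X\sim N(0,\Sigma)$ for an unknown positive definite $\Sigma$.

**(A2)** $D$ is independent of $(Y_0,Y_1)$ given $X$. Also $|Y_j|\le1$ and $\epsilon\le P(D=1)\le1-\epsilon$.

**(A3)** $\pi(x)=g(A^\top x)$ and $\tau_j(x)=f_j(B_j^\top x)$, where $A,B_0,B_1$ are $s$-sparse $p\times r$ matrices of any rank, and $g,f_0,f_1$ are Borel functions.

**(A4)** $\rho(A^\top X,B_j^\top X)\le\cos\theta$ for $j=0,1$.

Assumptions (A1) and (A3) give the model of Ma et al. (2019). Assumption (A2) restricts only the overall proportion treated, so $g$ may be the indicator of a set. Assumption (A4) says that the smallest principal angle between the subspaces, in the inner product defined by $\Sigma$, is at least $\theta$. The PS and OR may involve exactly the same covariates.

## 3. Propensity score, outcome regression, and the angle between them

Consider standardized indices $U$ and $V$ with correlation $\cos\theta$. Let $D=1\{U\ge0\}$, and let the OR depend on $V$. There is no overlap in $X$, but

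$$P(D=1\mid V=v)=\Phi(v\cot\theta)>0.$$

For large $t$, the event $\{V<-t\}$ has probability roughly $\exp(-t^2/2)$ in the population and $\exp\{-t^2/(2\sin^2\theta)\}$ among the treated. Thus a region of treated mass $\delta$ can have population mass about $\delta^{\sin^2\theta}$. At $45^\circ$ the reduced PS is uniformly distributed, and its reciprocal just fails to be integrable. Above $45^\circ$, integrability for a general assignment rule follows from the reverse hypercontractive inequality of Borell (1982).

This calculation treats $V$ as known. When it is unknown, two regressions with different indices may nearly agree on the treated units, and their difference need not depend on either index alone. The next lemma handles this difficulty. It is an analogue of d'Alembert's formula for the wave equation.

**Lemma 1.** *Let $\mathcal Z,\mathcal B,\mathcal B'$ be subspaces of $\mathbb R^d$, and let $0^\circ<\vartheta<90^\circ$. Suppose $|u^\top v|\le\cos\vartheta$ for all unit vectors $u\perp\mathcal Z$ and $v\in\mathcal B\cup\mathcal B'$. Let $F,F'$ be continuously differentiable functions that depend only on $\Pi_{\mathcal B}x$ and $\Pi_{\mathcal B'}x$, respectively. Then $\Psi=F-F'$ satisfies*

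$$|\Psi(x)|\le\Big(1+\frac{2|x|}{\sin\vartheta}\Big)\sup\Big\{|\Psi(z)|+|\nabla\Psi(z)|:\ z\in\mathcal Z,\ |z|\le\frac{|x|}{\sin\vartheta}\Big\}.$$

The bound does not involve the distance between $\mathcal B$ and $\mathcal B'$. For this reason our first estimator does not need to recover the outcome subspaces.

## 4. Estimation of the average treatment effect

### 4.1. A minimum distance estimator

The first estimator follows the principle of Yatracos (1985), using square roots of probabilities in order to be sensitive to rare events. Define

$$\Delta_n=\min\Big\{1,\frac{s\log(ep/s)}n\Big\},\qquad \delta_n=\Delta_n(\log n)^{4r+2},\qquad k=\Big\lceil\frac{\log n}{\sqrt{\log\log n}}\Big\rceil .$$

Let $\mathcal S$ be the class of events

$$\{D=j,\ Y\ge y,\ q_1(W^\top X)\ge0,\ q_2(W^\top X)\ge0,\ q_3(W^\top X)\ge0\}.$$

Here $j\in\{0,1\}$, $y$ is a multiple of $1/n$, $W$ is a $4s$-sparse $p\times4r$ matrix, and the $q_l$ are polynomials of degree at most $2k$. With $P_n$ the empirical law, put

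$$\operatorname{dist}(P,Q)=\sup_{S\in\mathcal S}\big|\sqrt{P(S)}-\sqrt{Q(S)}\big|,\qquad 
\mathcal C_n(\vartheta)=\{Q\in\mathcal P(\vartheta):\operatorname{dist}(P_n,Q)<2\sqrt{\delta_n}\}.$$

Let $\mathcal I_n(\vartheta)$ be the smallest closed interval containing $\{\tau(Q):Q\in\mathcal C_n(\vartheta)\}$. Let $\widehat\theta$ be the largest multiple of $90^\circ/n$ in $(0^\circ,90^\circ)$ for which $\mathcal C_n(\widehat\theta)$ is nonempty. The estimator $\widetilde\tau$ is the midpoint of $\mathcal I_n(\widehat\theta)$, or zero if there is no such angle. It does not use $\theta$.

The laws of $(X,D,\lfloor nY\rfloor)$ form a separable set in total variation. Hence $Q$ may be restricted to a countable dense subset, and these quantities are measurable.

### 4.2. A balancing estimator

The second estimator is intended for smooth outcome models. It is a form of residual balancing (Athey et al., 2018; Hirshberg and Wager, 2021) and does not estimate the PS.

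Fix $M\ge1$ and an integer $m\ge2$ with $m>r/2$. Let $\mathcal F$ be the set of $f:\mathbb R^r\to[-1,1]$ whose weak derivatives satisfy $|\nabla^lf|\le M$ for $1\le l\le m+1$. By the Arzelà–Ascoli theorem, $\mathcal F$ is compact in the norm

$$\|h\|_*=\max_{0\le l\le m}\ \operatorname*{ess\,sup}_v\frac{|\nabla^lh(v)|}{1+|v|}.$$

Split the sample into three parts of size $N=\lfloor n/3\rfloor$, with averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Write $D_j=1\{D=j\}$. Let $(\widehat f_j,\widehat B_j)$ minimize $\mathbb P_1D_j\{Y-f(B^\top X)\}^2$ over $f\in\mathcal F$ and $s$-sparse $B$ with $B^\top B=I_r$. Put $\widehat\tau_j(x)=\widehat f_j(\widehat B_j^\top x)$.

For weights $\gamma\in\mathbb R^N$ on the second part, define the imbalances

$$I_{j0}(\gamma)=\sup_h\big|\mathbb P_2(D_j\gamma-1)h(\widehat B_j^\top X)\big|,\qquad
I_{j1}(\gamma)=\sup_{h,b}\big|\mathbb P_2(D_j\gamma-1)h(\widehat B_j^\top X)\,b^\top X\big|.$$

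The suprema are over $\|h\|_*\le1$ and $2s$-sparse unit vectors $b$. Let $\widehat\gamma_j$ minimize the strictly convex function

$$J_j(\gamma)=\mathbb P_2\{\gamma^2\log(e+|\gamma|)\}+NI_{j0}(\gamma)^2+\sqrt N\,I_{j1}(\gamma)^2.$$

With $\widehat R=D_1\widehat\gamma_1\{Y-\widehat\tau_1(X)\}-D_0\widehat\gamma_0\{Y-\widehat\tau_0(X)\}$, set

$$\widehat\tau=\mathbb P_3(\widehat\tau_1-\widehat\tau_0)+\mathbb P_2\widehat R,\qquad
\widehat\sigma^2=\mathbb P_3(\widehat\tau_1-\widehat\tau_0)^2-\{\mathbb P_3(\widehat\tau_1-\widehat\tau_0)\}^2+\mathbb P_2\widehat R^2.$$

## 5. Inference for the average treatment effect

Write $\kappa=\kappa(\theta)=\min(1/2,\sin^2\theta)$. We begin with a deterministic stability bound. In particular, it shows that the ATE is identified in $\mathcal P(\theta)$.

**Proposition 1.** *For every $\eta>0$ there is $n_0=n_0(r,\epsilon,\theta,\eta)$ with the following property. If $n\ge n_0$, $\delta\ge1/n$, and $P,P'\in\mathcal P(\theta)$ satisfy $\operatorname{dist}(P,P')\le\sqrt\delta$, then $|\tau(P)-\tau(P')|\le n^\eta\delta^\kappa$.*

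**Theorem 1.** *For every $\eta>0$, all $n\ge n_1(r,\epsilon,\theta,\eta)$ and all $2\le s\le p$,*

$$\sup_{P\in\mathcal P(\theta)}E_P|\widetilde\tau-\tau|\le n^\eta\Delta_n^\kappa .$$

*Moreover, $\mathcal I_n(\theta)$ has length at most $n^\eta\Delta_n^\kappa$, and it covers $\tau$ with probability at least $1-1/n$ under every $P\in\mathcal P(\theta)$.*

The next theorem gives the matching lower bound. Infima over $T$ are taken over all estimators.

**Theorem 2.** *For every $\eta>0$, all $n\ge n_2(\theta,\eta)$ and all $2\le s\le p$,*

$$\inf_T\sup_{P\in\mathcal P(\theta)}E_P|T-\tau|\ge n^{-\eta}\Delta_n^\kappa .$$

*The bound remains valid when $\Sigma=I_p$, the assignment rule is known and deterministic, $\tau_0=0$, and $\tau_1$ is a single-index function. Its link may be required to have any fixed number of derivatives bounded by one, in which case $n_2$ also depends on that number.*

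**Corollary 1.** *The minimax risk over $\mathcal P(\theta)$ is $\Delta_n^{\min(1/2,\,\sin^2\theta)}n^{o(1)}$, uniformly in $s$ and $p$. The estimator $\widetilde\tau$ attains it for every $\theta\in(0^\circ,90^\circ)$.*

**Remark 1.** The number $R^2=\cos^2\theta$ bounds the fraction of the variance of an outcome index that is explained by the assignment indices. If $s\log p=n^{o(1)}$, the rate is $n^{-\min(1/2,\,1-R^2)+o(1)}$. Both endpoints are exceptional. At $0^\circ$ the ATE is not identified, and at $90^\circ$ the difference in means is root-$n$ consistent.

**Remark 2.** In sparse linear models with overlap, debiasing reduces the cost of estimating the nuisance from about $\Delta_n^{1/2}$ to about $\Delta_n$ (Athey et al., 2018). Theorem 2 rules out such an improvement over $\mathcal P(\theta)$, however close $\theta$ is to $90^\circ$. Above $45^\circ$, its proof uses an outcome index that is too weak to detect.

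We next show that root-$n$ inference becomes possible when weak indices are excluded. The result also allows overlap to hold in some directions and fail in others. Let $\mathcal Q(\theta)$ be the set of laws satisfying (A1), (A2) and the following conditions.

**(C1)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\operatorname{var}(Y_j\mid X)\ge1/M$.

**(C2)** $\tau_j(x)=f_j(B_j^\top x)$, where $B_j$ is $s$-sparse, $B_j^\top B_j=I_r$, $f_j\in\mathcal F$, and

$$\int_{|v|\le M}\nabla f_j(v)\nabla f_j(v)^\top dv\succeq I_r/M.$$

**(C3)** There are matrices $A$ and $A_0$, of any rank and sparsity, with $\operatorname{span}(A_0)\subseteq\operatorname{span}(A)$, such that $\pi(x)=g(A^\top x)$ for a Borel function $g$, and

$$\epsilon\le P(D=1\mid A_0^\top X)\le1-\epsilon,\qquad \rho(A^\top X,B_j^\top X\mid A_0^\top X)\le\cos\theta\quad(j=0,1).$$

Condition (C2) says that $r$ is the true structural dimension. It places no lower bound on individual rows of $B_j$. With $A_0=0$, Condition (C3) assumes no overlap. With $A_0=A=I_p$, it is the usual strict overlap assumption. The estimator uses neither matrix.

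**Theorem 3.** *Let $\theta>45^\circ$ and $s\log^2(p\vee n)=o(\sqrt n)$. Along every sequence of laws in $\mathcal Q(\theta)$, we have $\widehat\sigma=O_p(1)$ and*

$$\sqrt N(\widehat\tau-\tau)/\widehat\sigma\ \to\ N(0,1)$$

*in distribution. Hence $\widehat\tau\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma/\sqrt N$ has asymptotic coverage $1-\alpha$, uniformly over $\mathcal Q(\theta)$.*

**Theorem 4.** *Let $\theta\le45^\circ$, $s\ge r+1$, and let $M$ be sufficiently large in terms of $r$ and $m$. Then*

$$\sqrt n\,\inf_T\sup_{P\in\mathcal Q(\theta)}E_P|T-\tau|\to\infty .$$

*This holds with $A_0=0$, even if $\Sigma$, $\pi$, $B_0$ and $B_1$ are known.*

**Remark 3.** For a given $A$, one may take $A_0^\top X$ to consist of the canonical variates of $A^\top X$ whose canonical correlation with $B_0^\top X$ or $B_1^\top X$ exceeds $\cos\theta$. The angle condition in (C3) then holds automatically. Thus Theorem 3 requires overlap along at most $2r$ directions, namely those within $\theta$ of an outcome subspace.

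**Remark 4.** The root-$n$ theorem of Ma et al. (2019) uses overlap, a smooth sparse PS and a coverage assumption, and its proof requires $s\log(p\vee n)=o(n^{1/4})$. Theorem 3 needs none of these. It does require (C2), (C3), bounded outcomes and one more derivative of the outcome links. It makes no claim of efficiency. Under deterministic assignment, Hahn's bound is infinite.

## 6. Discussion

In the Gaussian multiple-index model, a positive angle between the PS and OR subspaces identifies the population ATE without overlap. The size of the angle determines the minimax exponent, and $45^\circ$ is the exact boundary for root-$n$ inference in regular outcome models.

These results have limitations. Corollary 1 leaves a factor $n^{o(1)}$ undetermined. Both estimators involve nonconvex searches, and we do not claim that they run in polynomial time. The exponent $\sin^2\theta$ reflects Gaussian tails, and we have not treated other covariate distributions. Finally, without overlap the index structure is itself an identifying assumption, so sensitivity to departures from it deserves study.

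## Appendix

We use the following published results.

**(F1)** Let $\mathbb S(n)$ be the shatter coefficient of a class of events. Each of the two suprema $\sup_S\{P(S)-P_n(S)\}/\sqrt{P(S)}$ and $\sup_S\{P_n(S)-P(S)\}/\sqrt{P_n(S)}$ exceeds $u$ with probability at most $4\,\mathbb S(2n)e^{-nu^2/4}$ (Boucheron et al., 2005, Theorem 5.1).

**(F2)** A family of $L$ polynomials of degree at most $l$ in $\nu$ real variables, with $L\ge\nu\ge2$, has at most $(50lL/\nu)^\nu$ sign patterns (Matoušek, 2002, Theorem 6.2.1).

**(F3)** If $K\subset\mathbb R^d$ is a convex body, $E\subseteq K$ has positive volume, and $q$ is a polynomial of degree at most $k$, then $\sup_K|q|\le\{4d\operatorname{vol}(K)/\operatorname{vol}(E)\}^k\sup_E|q|$ (Brudnyi and Ganzburg, 1973).

Constants $c,C>0$ may change from line to line and never depend on $n$, $s$ or $p$. The choice of $k$ ensures that, for any fixed $c$ and $C$ and all large $n$,

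$$C^k=n^{o(1)},\qquad e^{C\sqrt{\log n}}\le2^k,\qquad C^kk^{-ck}\le1/n. \tag{A.1}$$

### A.1. Proof of Lemma 1

Write $\Pi=\Pi_{\mathcal Z}$, and let the columns of $B$ be an orthonormal basis of $\mathcal B$. Then $K=B^\top\Pi B\succeq\sin^2\vartheta\,I$. Put

$$T=\Pi BK^{-1}B^\top(I-\Pi),\qquad L=\Pi+T,$$

with $T=0$ if $\mathcal B=\{0\}$. The range of $L$ lies in $\mathcal Z$, and $B^\top L=B^\top$. Also $LL^\top=\Pi+TT^\top$, and the nonzero eigenvalues of $TT^\top$ are those of $K^{-1}-I$. Hence $|Lx|\le|x|/\sin\vartheta$. Define $L'$ from $\mathcal B'$ in the same way.

We have $x-Lx\perp\mathcal B$ and $x-L'x\perp\mathcal B'$. Therefore $\Psi(x)=F(Lx)-F'(L'x)$ and, at every point $y$,

$$\nabla F(y)^\top(Lx-L'x)=\nabla F(y)^\top(x-L'x)=\nabla\Psi(y)^\top(x-L'x).$$

Integrating along the segment from $L'x$ to $Lx$ gives

$$\Psi(x)=\Psi(L'x)+\int_0^1\nabla\Psi\{(1-u)L'x+uLx\}^\top(x-L'x)\,du .$$

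This segment lies in $\{z\in\mathcal Z:|z|\le|x|/\sin\vartheta\}$, and $|x-L'x|\le2|x|/\sin\vartheta$. ∎

### A.2. Proof of Proposition 1

We may assume $\delta\le n^{-\eta}$, since otherwise $n^\eta\delta^\kappa\ge n^{\eta/2}\ge4$. For $a\in(0,1/4)$ with $\cos\theta+2a<1$, define

$$\cos\vartheta=\cos\theta+2a,\qquad \varsigma=(1-2a)^2\sin^2\vartheta,\qquad b=(1-a)\min(1,2\varsigma).$$

Fix $a$ so small that $b/2\ge\kappa-\eta/2$. In this proof, $u\lessapprox v$ means $u\le C^kv$, where $C$ depends only on $(r,\epsilon,\theta,\eta)$. Put $t=\sqrt{2\log(1/\delta)}\le\sqrt{2\log n}$.

We bound the difference between the means of $Y_1$. The argument for $Y_0$ is the same with $1-\pi$ in place of $\pi$. Write $\mu=\tau_1$, and use primes for quantities under $P'$.

*Step 1: Reduction to fixed dimension.* The columns of $A,B_1,A',B_1'$ span a space of dimension $d\le4r$. If $d=0$, adjoin a coordinate vector. Choose a basis $W$ of this space with $W^\top\Sigma W=I_d$. It is $4s$-sparse.

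From now on write $X$ for $W^\top X$. Its law is $N(0,I)$ under $P$, and $N(0,\Gamma)$, with density $\phi'$, under $P'$. The functions $\pi,\mu,\pi',\mu'$ depend only on the projections of $x$ onto subspaces $\mathcal A,\mathcal B,\mathcal A',\mathcal B'$ of $\mathbb R^d$.

For every unit $v$, the events $\{D=j,\ v^\top X\le1\}$ belong to $\mathcal S$. Thus $|\Phi(1)-\Phi\{(v^\top\Gamma v)^{-1/2}\}|\le4\sqrt\delta$, which gives $\|\Gamma-I\|\le C\sqrt\delta$. It follows that

$$\int|\phi'-\phi|\le C\sqrt\delta,\qquad |\log\{\phi'(x)/\phi(x)\}|\le C\sqrt\delta(1+|x|^2). \tag{A.2}$$

It also follows from (A4) that, for large $n$, Euclidean unit vectors satisfy

$$|u^\top v|\le\cos\theta+a\quad\text{if }(u,v)\in\mathcal A\times\mathcal B\text{ or }(u,v)\in\mathcal A'\times\mathcal B'. \tag{A.3}$$

*Step 2: Local moments.* Let $\mathbb B$ be a centered ball of fixed radius at least one, with $\int_{\mathbb B}\phi\ge1-\epsilon/2$. Write $\|q\|_{\mathbb B}=\sup_{\mathbb B}|q|$. We claim that for $h\in\{\pi-\pi',\ \pi\mu-\pi'\mu'\}$, all $x\in\mathbb R^d$, and all polynomials $q$ of degree at most $2k$,

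$$\Big|\int_{\mathbb B}h(x+y)q(y)\,dy\Big|\lessapprox\sqrt\delta\,e^{|x|^2/4}\|q\|_{\mathbb B}. \tag{A.4}$$

This is trivial if $|x|>t$. Let $|x|\le t$ and $\|q\|_{\mathbb B}=1$. On $x+\mathbb B$, the density $\phi$ is within a factor $e^{C\sqrt{\log n}}$ of $e^{-|x|^2/2}$, and $\delta\le e^{-|x|^2/2}$. Hence every $S\in\mathcal S$ contained in $\{X\in x+\mathbb B\}$ satisfies

$$|P(S)-P'(S)|\le\sqrt\delta\{2\sqrt{P(S)}+\sqrt\delta\}\lessapprox\sqrt\delta\,e^{-|x|^2/4}.$$

Consider the random variable

$$D\,\frac{\lfloor nY\rfloor}{n}\,q(X-x)\,\frac{1\{X\in x+\mathbb B\}}{\phi(X)}.$$

Express each of $\lfloor nY\rfloor/n$, $q(X-x)$ and $1/\phi(X)$ through the indicators of its upper level sets. The ball and the level sets of $q$ and $1/\phi$ are each given by one polynomial inequality. The variable is therefore a signed mixture of indicators of such events $S$, with total mass $\lessapprox e^{|x|^2/2}$.

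Its expectations under $P$ and $P'$ thus differ by $\lessapprox\sqrt\delta e^{|x|^2/4}$. Removing the rounding of $Y$ costs $C/n$. Replacing $\phi'/\phi$ by one costs $C\sqrt\delta\log n$, by (A.2). This proves (A.4) for $\pi\mu-\pi'\mu'$. Omitting the factor involving $Y$ proves it for $\pi-\pi'$.

*Step 3: Smoothing in directions that do not affect assignment.* Put $\mathcal Z=\mathcal A^\perp$ and $\mathcal Z'=\mathcal A'^\perp$. Let $G$ and $G'$ denote convolution with $N(0,a\Pi_{\mathcal Z})$ and $N(0,a\Pi_{\mathcal Z'})$. These operators commute, and

$$G(\pi h)=\pi Gh,\qquad G'(\pi'h)=\pi'G'h.$$

Set $\chi=\pi-\pi'$ and $\Psi=GG'(\mu-\mu')$. Then

$$GG'(\pi\mu)=G'(\chi G\mu)+(\pi-\chi)GG'\mu,\qquad GG'(\pi'\mu')=\pi GG'\mu'-G(\chi G'\mu').$$

Subtracting gives

$$\pi\Psi=GG'(\pi\mu-\pi'\mu')-G'(\chi G\mu)-G(\chi G'\mu')+\chi GG'\mu. \tag{A.5}$$

By (A.3), the projection of $N(0,a\Pi_{\mathcal Z})$ onto $\mathcal B$ has covariance at least $a\sin^2\vartheta$ times the identity on $\mathcal B$. Since $\mu$ depends only on $\Pi_{\mathcal B}x$, the function $G\mu$ is the convolution of a function bounded by one with $N(0,a\sin^2\vartheta\,I_d)$. The same holds for $G'\mu'$.

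Differentiating the Gaussian kernel bounds the directional derivatives of order $l$ of these functions by $C^l\sqrt{l!}$. Further convolution preserves this bound. By (A.1), each of $G\mu$, $G'\mu'$, $GG'\mu$ and $\Psi$ is within $C/n$, on $x+\mathbb B$, of its Taylor polynomial of degree $k$ at $x$. This holds for every $x$.

Consequently (A.4) also holds for $h=\chi G\mu$, $\chi G'\mu'$ and $\chi GG'\mu$, when $q$ has degree at most $k$. The outer convolutions in (A.5) average these bounds over centers $x+\zeta$, where $\zeta$ is centered Gaussian with covariance at most $2aI$. For such $\zeta$,

$$Ee^{|x+\zeta|^2/4}\le C\exp\{|x|^2/(4-4a)\}.$$

We conclude that, for all $x$ and all $q$ of degree at most $k$,

$$\Big|\int_{\mathbb B}(\pi\Psi)(x+y)q(y)\,dy\Big|\lessapprox\sqrt\delta\exp\Big\{\frac{|x|^2}{4(1-a)}\Big\}\|q\|_{\mathbb B}. \tag{A.6}$$

*Step 4: A common subspace near which treatment occurs.* Let $\Lambda=\Pi_{\mathcal Z}+\Pi_{\mathcal Z'}$. Let $\mathcal Z_*$ be the span of its eigenvectors with eigenvalues at least $a^2$. A unit vector $u\perp\mathcal Z_*$ has $|\Pi_{\mathcal Z}u|\le a$ and $|\Pi_{\mathcal Z'}u|\le a$. By (A.3),

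$$|u^\top v|\le\cos\vartheta\quad\text{for unit vectors }u\perp\mathcal Z_*,\ v\in\mathcal B\cup\mathcal B'. \tag{A.7}$$

Define $\omega(x)=\int_{\mathbb B}\pi(x+y)dy$, and define $\omega'$ similarly. These functions are invariant under translations in $\mathcal Z$ and $\mathcal Z'$, respectively. Since $\phi\le1$, we have $\omega(0)\ge\epsilon/2$. By (A.4), $|\omega-\omega'|\lessapprox\delta^{a/2}$ on $\{|x|\le(1-a)t\}$. As $\delta\le n^{-\eta}$, this difference tends to zero uniformly there.

Let $x\in\mathcal Z_*$ with $|x|\le(1-2a)t$. Write $x=\Lambda w$ with $|w|\le|x|/a^2$, and put $L=\lceil a^{-3}\rceil$. Travel from $0$ to $x$ in $2L$ steps, alternately adding $\Pi_{\mathcal Z}w/L$ and $\Pi_{\mathcal Z'}w/L$. Every point visited has norm at most $(1+a)|x|\le(1-a)t$. Each step preserves either $\omega$ or $\omega'$, and so changes $\omega$ by $o(1)$. Thus, for large $n$,

$$\omega(x)\ge\epsilon/4\qquad\text{for }x\in\mathcal Z_*,\ |x|\le(1-2a)t. \tag{A.8}$$

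*Step 5: Pointwise bounds on the common subspace.* We combine Taylor approximation with polynomial anti-concentration, as Daskalakis et al. (2021) do for truncated densities. Take $x$ as in (A.8). The set

$$E=\{y\in\mathbb B:\pi(x+y)\ge\epsilon/(8\operatorname{vol}\mathbb B)\}$$

has volume at least $\epsilon/8$. For a polynomial $q$ of degree at most $k$, apply (F3) to the part of $E$ where $q^2$ is at most twice its average over $E$. This part has at least half the volume of $E$, so

$$\|q\|_{\mathbb B}^2\lessapprox\int_{\mathbb B}\pi(x+y)q(y)^2dy.$$

Now let $q$ be the Taylor polynomial of $y\mapsto\Psi(x+y)$ at zero. Replacing one factor $q$ in the integral by $\Psi(x+\cdot)$ costs at most $C\|q\|_{\mathbb B}/n$. Then (A.6) yields

$$\|q\|_{\mathbb B}\lessapprox\sqrt\delta\exp\{|x|^2/(4-4a)\}.$$

Markov's polynomial inequality on diameters of $\mathbb B$ gives $|\nabla q(0)|\le k^2\|q\|_{\mathbb B}$. Since $(1-2a)^2\le1-a$, we obtain

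$$|\Psi(x)|+|\nabla\Psi(x)|\lessapprox\sqrt\delta\exp\Big\{\frac{|x|^2}{4(1-2a)^2}\Big\}. \tag{A.9}$$

If $|x|>(1-2a)t$, the right side is at least one and the left side is bounded. So (A.9) holds on all of $\mathcal Z_*$.

*Step 6: Extrapolation.* The functions $GG'\mu$ and $GG'\mu'$ depend only on $\Pi_{\mathcal B}x$ and $\Pi_{\mathcal B'}x$. Lemma 1, (A.7) and (A.9) give

$$|\Psi(x)|\lessapprox(1+|x|)\sqrt\delta\,e^{|x|^2/(4\varsigma)}\qquad\text{for all }x\in\mathbb R^d.$$

As $|\Psi|\le2$ and $b\le1$, we have $|\Psi|\le2|\Psi|^b$. Since $b\le2(1-a)\varsigma$,

$$|\Psi(x)|\lessapprox(1+|x|)\,\delta^{b/2}e^{(1-a)|x|^2/2}.$$

Let $X_0\sim N(0,I-a\Lambda)$. Convolving this law with the kernels of $G$ and $G'$ gives $N(0,I)$. Therefore

$$\Big|\int(\mu-\mu')\phi\Big|=|E\Psi(X_0)|\lessapprox\delta^{b/2}\le n^{\eta/2}\delta^\kappa .$$

By (A.2), $|\int\mu'(\phi-\phi')|\le C\sqrt\delta$. Adding the bounds for the two arms and using $C^k=n^{o(1)}$ completes the proof. ∎

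### A.3. Proof of Theorem 1

We first show that $\operatorname{dist}(P_n,P)\le\sqrt{\delta_n}$ with probability at least $1-1/n$. This is trivial if $\delta_n\ge1$, so assume $\delta_n<1$.

Fix $j$ and the support of $W$, for which there are at most $2p^{4s}$ choices. An event in $\mathcal S$ then has at most $\nu=16rs+3(2k+1)^{4r}+1$ real parameters, and $\nu\le n$ for large $n$. Its trace on $2n$ points is determined by the signs of $8n$ polynomials of degree at most $2k+1$ in these parameters. By (F2),

$$\log\mathbb S(2n)\le\log2+4s\log p+\nu\log(Cnk)=o(n\delta_n),$$

uniformly in $s$ and $p$. The claim follows from (F1) and the inequality $|\sqrt u-\sqrt v|\le|u-v|/\sqrt{u\vee v}$.

On this event $P\in\mathcal C_n(\theta)$, which proves coverage. Any two members of $\mathcal C_n(\theta)$ are within distance $4\sqrt{\delta_n}$. Proposition 1, with $\eta/2$ in place of $\eta$, gives the bound on length.

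For the risk, fix $\theta'<\theta$ with $\kappa(\theta')\ge\kappa-\eta/4$. On the same event, $\widehat\theta\ge\theta-90^\circ/n\ge\theta'$ for large $n$. Every $Q\in\mathcal C_n(\widehat\theta)$ then lies in $\mathcal P(\theta')$ and is within distance $3\sqrt{\delta_n}$ of $P$. Proposition 1 and $\Delta_n\ge1/n$ give

$$E|\widetilde\tau-\tau|\le n^{\eta/4}(9\delta_n)^{\kappa(\theta')}+4/n\le n^\eta\Delta_n^\kappa.\qquad∎$$

### A.4. Proof of Theorem 2

We hide the outcome index in a random sparse direction and make its lowest Hermite coefficients negligible among the treated. Moment matching along a hidden direction is a known device; see Diakonikolas et al. (2017). The additional task here is to keep the population mean large. Assume $\eta\le1$, and put $\lambda=\cot\theta$.

*The link.* Let $\eta\log n\le t^2\le3\log n$ and $\bar t=t+1+k/t$. Then $\bar t^2=t^2+o(\log n)$. Fix a smooth probability density $\psi$ supported in $[0,1]$, and define

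$$F_t(y)=3^{-k}e^{(y^2-\bar t^2)/2}\sum_{l=0}^k(-1)^{k-l}\binom kl\psi(y-t-l/t).$$

This function is supported in $[t,\bar t]$. Its derivative of any fixed order $i\ge0$ is $O\{(2/3)^k\bar t^{\,i}\}=o(1)$, uniformly in $y$. For smooth $H$, the mean value theorem for finite differences gives

$$\int F_t(y)H(y)\phi(y)dy=3^{-k}\phi(\bar t)\,t^{-k}H^{(k)}(y_*)\quad\text{for some }y_*\in[t,\bar t]. \tag{A.10}$$

Let $\zeta\sim N(0,1)$ and $|w|\le\lambda$. Apply (A.10) to $H(y)=e^{wy-w^2/2}$ and to $H(y)=(y-w)e^{wy-w^2/2}$. Their $k$th derivatives are bounded by $C^k$ on $[t,\bar t]$. Since $t\ge c\sqrt k$, (A.1) gives

$$|EF_t(\zeta+w)|\le1/n,\qquad |E\{\zeta F_t(\zeta+w)\}|\le1/n. \tag{A.11}$$

Next take $H(y)=\exp(y^2\cos^2\theta/2)$. For $y\ge t$ we have $H^{(k)}(y)\ge(t\cos^2\theta)^kH(t)$. The density of $\zeta/\sin\theta$ is $\sin\theta\,H\phi$. Thus

$$EF_t(\zeta/\sin\theta)\ge n^{-o(1)}\exp(-t^2\sin^2\theta/2). \tag{A.12}$$

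Set $F=\alpha F_t$, where

$$(\alpha,t^2)=\begin{cases}(1,\ 2\log(1/\Delta_n)+\eta\log n),&\theta\le45^\circ,\\ (\sqrt{\Delta_n},\ \eta\log n),&\theta>45^\circ.\end{cases}$$

*The hypotheses.* Let $X=(U,Z^\top)^\top\sim N(0,I_p)$ and $D=1\{|U|\le\Phi^{-1}(3/4)\}$. Then $P(D=1)=1/2$, and $|U|\le1$ among the treated. The potential outcomes take values in $\{-1,1\}$, and $\tau_0=0$.

Under $P_0$, let $\tau_1=0$. For an $(s-1)$-sparse unit vector $v$, let $P_v$ have $\tau_1(X)=F(v^\top Z+\lambda U)$. This index has variance $1/\sin^2\theta$ and correlation $\cos\theta$ with $U$. All these laws therefore belong to $\mathcal P(\theta)$.

The value $\tau(P_v)$ does not depend on $v$. By (A.12) and the location of the support of $F$,

$$\tau(P_v)\ge n^{-\eta/2-o(1)}\Delta_n^\kappa,\qquad 
\beta:=nE\{DF(v^\top Z+\lambda U)^2\}\le n\alpha^2\Phi(\lambda-t)=o(n\Delta_n). \tag{A.13}$$

*The prior.* Take $s-1$ disjoint blocks of $L=\lfloor(p-1)/(s-1)\rfloor$ coordinates of $Z$. Independently in each block, choose one coordinate uniformly and give $v$ the value $\pm(s-1)^{-1/2}$ there, with a fair sign.

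For independent draws $v,v'$, the inner product $v^\top v'$ is the average of $s-1$ independent variables with moment generating function

$$1+(\cosh y-1)/L\le\exp\{2y^2/\log(eL)\}.$$

To check this inequality when $|y|\ge\log(eL)/2$, bound the left side by $e^{|y|}$. Otherwise use $\cosh y-1\le y^2\sqrt{eL}/2$ and $\log(eL)\le2\sqrt L$.

Put $d_*=(s-1)\log(eL)$, so that $d_*\ge n\Delta_n/4$. Then $Ee^{yv^\top v'}\le e^{2y^2/d_*}$. Substituting $y=\sqrt{2\beta}\,\zeta$ and integrating over $\zeta$ gives

$$E\exp\{\beta(v^\top v')^2\}\le(1-8\beta/d_*)^{-1/2}\to1. \tag{A.14}$$

*Indistinguishability.* The likelihood ratio of one observation is $1+DYF(v^\top Z+\lambda U)$. Let $h_l$ be the orthonormal Hermite polynomials, and put

$$a_l=E\big(D\,[E\{F(\zeta+\lambda U)h_l(\zeta)\mid U\}]^2\big).$$

Then $\sum_la_l=\beta/n$, and $a_0+a_1\le2/n^2$ by (A.11). Under $P_0$, the product of the likelihood ratios for $v$ and $v'$ has expectation

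$$1+\sum_{l\ge0}a_l(v^\top v')^l\le1+2/n^2+\beta(v^\top v')^2/n.$$

By (A.14), the chi-square divergence of the mixture of the $n$-sample laws $P_v^n$ from $P_0^n$ tends to zero. Le Cam's method bounds the minimax risk below by $\tau(P_v)/8$ for large $n$. The theorem follows from (A.13). ∎

### A.5. Two lemmas for Theorem 3

We treat the arm $j=1$ and write $f=f_1$, $B=B_1$, $\mu=\tau_1$ and $V=B^\top X$. The other arm is symmetric.

A normal variable $Z$ with $EZ^2>0$, possibly noncentered or degenerate, satisfies $P(Z^2\le u^2EZ^2)\le Cu$. Hence, for any random variable $\xi$ with values in $[0,1]$,

$$E(\xi Z^2)\ge c\,(E\xi)^3EZ^2. \tag{A.15}$$

**Lemma 2.** *For every law in $\mathcal Q(\theta)$ there is a function $w$ such that*

$$E[\{Dw(X)-1\}(1,X^\top)\mid V]=0.$$

*Uniformly over $\mathcal Q(\theta)$, we have $E|w(X)|^\nu\le C_\nu$ for $1<\nu<1/\cos^2\theta$, and $P(D=1\mid V)\ge ce^{-C|V|^2}$.*

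*Proof.* Put $S=A_0^\top X$. Let $U$ and $V_0$ be standard Gaussian vectors whose coordinates span the residuals of $A^\top X$ and $V$ given $S$. Either vector may be empty. Then $(U,V_0)$ is independent of $S$, and $\pi(X)$ is a function of $(S,U)$.

Given $U$, we have $V_0\sim N(KU,I-KK^\top)$, where $K$ has at most $r$ rows and operator norm at most $\cos\theta$. Choose a fixed $R$ such that the event $\Omega=\{|KU|\le R\}$ has probability at least $1-\epsilon/2$. Let $\ell(U,V_0)$ be the joint density of $(U,V_0)$ divided by the product of the marginal densities. On $\Omega$,

$$\ell(U,V_0)^{-1}\le\exp\Big\{\frac{(|V_0|+R)^2}{2\sin^2\theta}-\frac{|V_0|^2}2\Big\}. \tag{A.16}$$

Write $\widetilde U=(1,U^\top)^\top$ and $Q(S)=E(D1_\Omega\widetilde U\widetilde U^\top\mid S)$. Condition (C3) gives $E(D1_\Omega\mid S)\ge\epsilon/2$. By (A.15), $Q(S)\succeq cI$, whatever the dimension of $U$. Define

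$$w=\frac{1_\Omega\,\widetilde U^\top Q(S)^{-1}E(\widetilde U\mid V_0)}{\ell(U,V_0)}.$$

The density of $U$ given $(S,V_0)$ is $\ell(u,V_0)\phi(u)$. Therefore $E(Dw\widetilde U\mid S,V_0)=E(\widetilde U\mid V_0)$. The vector $X$ is a linear function of $(S,U,V_0)$ plus a centered residual independent of $(S,U,V_0,D)$. So the balancing identity holds given $(S,V_0)$, and hence given $V$.

Since $|E(\widetilde U\mid V_0)|\le1+|V_0|$, inequality (A.16) gives

$$E(|w|^\nu\mid S,V_0)\le C\exp\{(\nu-1)|V_0|^2\cot^2\theta/2+C|V_0|\}.$$

This is integrable when $\nu<1/\cos^2\theta$.

Finally, (A.16) gives $P(D=1\mid S,V_0)\ge ce^{-C|V_0|^2}$. The last claim follows from Jensen's inequality and $E(|V_0|^2\mid V)\le r+M|V|^2$. ∎

**Lemma 3.** *Let $\varrho_n^2=s\log(p\vee n)/n+n^{-2m/(2m+r)}$. Replace $(f,B)$ by the equivalent pair $(f(O\,\cdot),BO)$, where the orthogonal matrix $O$ minimizes $\|\widehat B_1-BO\|$. Under the conditions of Theorem 3,*

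$$\|\widehat B_1-B\|=O_p(\varrho_n)=o_p(n^{-1/4}),\qquad \|\widehat f_1-f\|_*=o_p(1).$$

*Proof.* For a candidate $(f',B')$, put $V'=B'^\top X$ and $\mathcal E^2=E[D\{f'(V')-f(V)\}^2]$. This is its excess risk for the least squares loss.

*Prediction error among the treated.* For $0<u\le1$, cover the sparse matrices at radius $u/\sqrt s$ on each support. Cover $\mathcal F$ in the supremum norm at radius $u$ on a ball of radius $C\sqrt{\log(e/u)}$, and use the bracket $[-1,1]$ outside the ball. The second cover has entropy at most

$$Cu^{-r/(m+1)}\log^{r/2}(e/u)\le Cu^{-r/m}$$

(van der Vaart and Wellner, 1996, Theorem 2.7.1). The candidates therefore have $L_2$ bracketing entropy at most $C\{s\log(ep/u)+u^{-r/m}\}$.

The loss differences are bounded and have second moment at most $16\mathcal E^2$. For such losses, empirical minimization gives $\mathcal E=O_p(\varrho)$ whenever the bracketing entropy integral up to $\varrho$ is $O(\sqrt n\varrho^2)$ (ibid., Theorem 3.4.1 and Lemma 3.4.2). This holds at $\varrho=\varrho_n$.

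It remains to prove a deterministic statement. Along any sequence of laws and candidates with $\mathcal E\to0$, after the rotation in the lemma, we must have $\|f'-f\|_*\to0$ and $\|B'-B\|\le C\mathcal E$.

*Consistency.* Write $V=K_0\zeta_1$ and $V'=K_1\zeta_1+K_2\zeta_2$, where $\zeta_1,\zeta_2$ are independent $N(0,I_r)$ vectors, adding independent noise if necessary. The matrices $K_0,K_0^{-1},K_1,K_2$ are bounded. Let $\bar\pi(\zeta)=P(D=1\mid\zeta)$.

Every subsequence has a further subsequence along which the matrices converge, $f$ and $f'$ converge in $\|\cdot\|_*$, and $\bar\pi$ converges weakly in $L_2\{N(0,I_{2r})\}$. Use the same symbols for the limits. By Lemma 2, $E(\bar\pi\mid\zeta_1)>0$ almost surely. Since $\mathcal E\to0$,

$$f(K_0\zeta_1)=f'(K_1\zeta_1+K_2\zeta_2)\quad\text{almost everywhere on }\{\bar\pi>0\}.$$

The gradient of a continuously differentiable function vanishes almost everywhere on its zero set. Thus, for almost every $\zeta_1$, there is a $\zeta_2$ at which this equality holds together with

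$$K_0^\top\nabla f=K_1^\top\nabla f',\qquad K_2^\top\nabla f'=0.$$

By (C2), the vectors $\nabla f$ so obtained span $\mathbb R^r$. The corresponding vectors $\nabla f'$ must then span $\mathbb R^r$, so $K_2=0$.

With $O_*^\top=K_1K_0^{-1}$, the limits satisfy $f(v)=f'(O_*^\top v)$ for all $v$. Along the subsequence, $E|V'-O_*^\top V|^2\to0$. By (C1), $\|B'-BO_*\|\to0$. Hence $O_*$ is orthogonal, and the minimizing rotations converge to it. This proves that $\|f'-f\|_*\to0$ and $\|B'-B\|\to0$ after rotation.

*Rate.* With $H=B'-B$,

$$f'(V')-f(V)=(f'-f)(V)+\nabla f'(V)^\top H^\top X+O(|H^\top X|^2).$$

Given $V=v$, the sum of the first two terms is normal with variance at least $|(I-BB^\top)H\nabla f'(v)|^2/M$. On $\{|v|\le M\}$, both the density of $V$ and $P(D=1\mid V=v)$ are bounded below. By consistency, $f'$ eventually satisfies the matrix inequality in (C2) with $I_r/(2M)$ on the right.

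Applying (A.15) conditionally on $V$ and integrating gives

$$c\|(I-BB^\top)H\|\le\mathcal E+C\|H\|^2.$$

Let $\alpha_l$ be the principal angles between the column spaces of $B$ and $B'$. The choice of rotation gives

$$\|H\|^2=2\sum_l(1-\cos\alpha_l)\le2\sum_l\sin^2\alpha_l=2\|(I-BB^\top)H\|^2.$$

Since $\|H\|\to0$, we obtain $\|H\|\le C\mathcal E$. ∎

### A.6. Proof of Theorem 3

We keep the notation of A.5 and drop the arm subscript. Put $H=\widehat B-B$, $\widehat V=\widehat B^\top X$ and $\widehat\mu=\widehat\tau_1$.

*Step 1: The optimized criterion is bounded.* We evaluate $J$ at $\gamma_i=w(X_i)$, with $w$ from Lemma 2. Since $\theta>45^\circ$, the variable $\xi=Dw(X)-1$ has a bounded moment of some order greater than two, and so does $w(X)$. The first term of $J$ is therefore $O_p(1)$.

Condition on the first part of the sample. Expand $h(\widehat V)$ about $V$ and use the balancing identity of Lemma 2. Uniformly over $\|h\|_*\le1$ and $|b|=1$, this gives

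$$|E\xi h(\widehat V)|\le C\|H\|^2,\qquad |E\xi h(\widehat V)b^\top X|\le C\|H\|. \tag{A.17}$$

For the sampling error, put $\varpi(v)=(1+|v|^2)^r$. If $\|h\|_*\le1$, then $h/\varpi$ has bounded norm in the Sobolev space $W^{m,2}(\mathbb R^r)$. As $m>r/2$, point evaluations are uniformly bounded on this Hilbert space. Hence $h(v)=\langle h/\varpi,\mathsf k_v\rangle$ for elements $\mathsf k_v$ of norm at most $C\varpi(v)$.

The centered parts of $I_0$ and $I_1$ are consequently bounded by

$$C\|(\mathbb P_2-E)\xi\mathsf k_{\widehat V}\|\qquad\text{and}\qquad C\sqrt s\max_{l\le p}\|(\mathbb P_2-E)\xi X_l\mathsf k_{\widehat V}\|,$$

where the norms are those of the Hilbert space. The first is $O_p(n^{-1/2})$ by a second moment calculation.

For the second, we symmetrize and apply the Kahane–Khintchine inequality (Ledoux and Talagrand, 1991, Chapter 4). It bounds the $L_\nu$ norm of a vector-valued Rademacher sum by $C\sqrt\nu$ times its $L_2$ norm. Taking $\nu=2\log(ep)$ and then using Hölder's inequality gives

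$$E\max_{l\le p}\|(\mathbb P_2-E)\xi X_l\mathsf k_{\widehat V}\|^2\le\frac{C\log(ep)}N\,E\Big\{\xi^2\varpi(\widehat V)^2\max_lX_l^2\Big\}\le\frac{C\log^2(ep)}N.$$

Combining these bounds with (A.17) and Lemma 3, at $\gamma_i=w(X_i)$ we have

$$I_0^2=O_p(n^{-1}),\qquad I_1^2=O_p\{\varrho_n^2+s\log^2(ep)/n\}=o_p(n^{-1/2}).$$

Thus $J(\widehat\gamma)=O_p(1)$. In particular,

$$I_0(\widehat\gamma)=O_p(n^{-1/2}),\qquad I_1(\widehat\gamma)=O_p(n^{-1/4}),\qquad \mathbb P_2\{\widehat\gamma^2\log(e+|\widehat\gamma|)\}=O_p(1). \tag{A.18}$$

The last bound implies $\max_i|\widehat\gamma_i|=o_p(\sqrt n)$.

*Step 2: The bias is negligible.* We have

$$\mu-\widehat\mu=(f-\widehat f)(\widehat V)-\nabla f(\widehat V)^\top H^\top X+O(|H^\top X|^2).$$

The columns of $H$ are $2s$-sparse, and each partial derivative of $f$ has bounded $\|\cdot\|_*$ norm. Therefore

$$|\mathbb P_2(D\widehat\gamma-1)(\mu-\widehat\mu)|\le I_0\|f-\widehat f\|_*+CI_1\|H\|+C\{\mathbb P_2(D\widehat\gamma-1)^2\}^{1/2}\{\mathbb P_2|H^\top X|^4\}^{1/2}.$$

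The last term is $O_p(\|H\|^2)$. By Lemma 3 and (A.18), all three terms are $o_p(n^{-1/2})$.

Also $E(\mu-\widehat\mu)^2=o_p(1)$, so sample splitting gives $(\mathbb P_2-\mathbb P_3)(\mu-\widehat\mu)=o_p(n^{-1/2})$. Now use the identity

$$\mathbb P_3\widehat\mu+\mathbb P_2D\widehat\gamma(Y-\widehat\mu)=\mathbb P_3\mu+\mathbb P_2D\widehat\gamma(Y-\mu)+\mathbb P_2(D\widehat\gamma-1)(\mu-\widehat\mu)+(\mathbb P_2-\mathbb P_3)(\mu-\widehat\mu)$$

for both arms. With $\bar\gamma=D_1\widehat\gamma_1-D_0\widehat\gamma_0$ and $\varepsilon=Y-\tau_D(X)$, it yields

$$\sqrt N(\widehat\tau-\tau)=\sqrt N\,\mathbb P_3(\tau_1-\tau_0-\tau)+\sqrt N\,\mathbb P_2\bar\gamma\varepsilon+o_p(1). \tag{A.19}$$

*Step 3: Normality and studentization.* Condition on the first part of the sample and on the covariates and treatments in the second. The leading expression in (A.19) is then a sum of independent centered variables. Each is bounded by $C(1+\max_i|\bar\gamma_i|)/\sqrt N=o_p(1)$. The variance of the sum is

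$$\sigma_n^2=\operatorname{var}\{\tau_1(X)-\tau_0(X)\}+\mathbb P_2\{\bar\gamma^2E(\varepsilon^2\mid X,D)\}=O_p(1).$$

Taking $h=1$ in $I_0$ shows that $\mathbb P_2D_1\widehat\gamma_1\to1$ in probability. By (C1) and the Cauchy–Schwarz inequality, $\sigma_n^2\ge1/M-o_p(1)$. The Berry–Esseen theorem, applied conditionally, gives $\sqrt N(\widehat\tau-\tau)/\sigma_n\to N(0,1)$.

It remains to show that $\widehat\sigma^2-\sigma_n^2=o_p(1)$. The sample variance from the third part is consistent, because the $\widehat\tau_j$ are bounded and consistent in $L_2$. The conditional variance of $\mathbb P_2\bar\gamma^2\varepsilon^2$ is at most $CN^{-1}\max_i\bar\gamma_i^2\,\mathbb P_2\bar\gamma^2=o_p(1)$. Finally, for any $K>1$,

$$\mathbb P_2\widehat\gamma_j^2(\widehat\tau_j-\tau_j)^2\le K^2\,\mathbb P_2(\widehat\tau_j-\tau_j)^2+4J_j(\widehat\gamma_j)/\log K.$$

Letting $n\to\infty$ and then $K\to\infty$ shows that the left side is $o_p(1)$. Hence $\mathbb P_2\widehat R^2-\mathbb P_2\bar\gamma^2\varepsilon^2=o_p(1)$, which completes the proof. ∎

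### A.7. Proof of Theorem 4

The classes grow as $\theta$ decreases, so it suffices to take $\theta=45^\circ$. Let $\Sigma=I_p$, $D=1\{X_1\ge0\}$ and $A_0=0$. In both arms, use the indices

$$V=\{(X_1+X_2)/\sqrt2,\ X_3,\ldots,X_{r+1}\}^\top.$$

Let the potential outcomes take values in $\{-1,1\}$, with conditional mean $f(V)=(2r)^{-1}\sum_l\sin V_l$. For sufficiently large $M$, the inequalities in (C1), (C2) and the definition of $\mathcal F$ hold strictly.

Here $P(D=1\mid V)=\Phi(V_1)$ is uniform on $(0,1)$, so $E\{1/\Phi(V_1)\}=\infty$. By taking normalized smooth truncations of $1/\Phi$, we can find for any $K>0$ a smooth, compactly supported $h$ with

$$E\{\Phi(V_1)h(V_1)^2\}=1,\qquad Eh(V_1)\ge K.$$

Change the treated link to $f(v)+n^{-1/2}h(v_1)$. For large $n$, the new law lies in $\mathcal Q(45^\circ)$, and its ATE is larger by at least $K/\sqrt n$.

Since $|f|\le1/2$, the chi-square divergence for one observation is at most $4/(3n)$. The Kullback–Leibler divergence between the two samples is then at most $4/3$, and their total variation distance is at most $\sqrt{2/3}$. Le Cam's method gives a minimax risk of at least $cK/\sqrt n$, with $c$ an absolute constant. As $K$ is arbitrary, the theorem follows. ∎
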